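\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\blacksquare$\vskip 0.2cm}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\pa}{\partial}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Generic Almost-Riemannian Structures Have Smooth\\ Linear Models Exactly up to Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension at most four, a generic almost-Riemannian structure (ARS) is near each point bi-Lipschitz equivalent to a linear ARS on a Lie group or a homogeneous space, through a smooth chart whose distortion tends to $1$ at the point. In every higher dimension there is a nonempty open set of structures whose generic element has a point where it is not locally bi-Lipschitz homeomorphic to any real analytic ARS that has step at most two and is transverse to the rank strata.
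\end{abstract}

\section{Introduction}

Let $M$ be a manifold of dimension $n\geq 2$, and call \emph{frame} any $n$-tuple $X=(X_1,\dots,X_n)$ of $C^\infty$ vector fields on $M$. We write $\Delta_p$ for their span at $p$, $\Z_r$ for the set where $\Delta_p$ has codimension $r$, and $\Z=\bigcup_{r\geq1}\Z_r$ for the singular locus. The frame is an \emph{almost-Riemannian structure} (ARS) if it satisfies the rank condition and $\Z$, which may be empty, has empty interior. Declaring it orthonormal defines a distance $d$.

A property is \emph{generic} if it holds on a residual set for the Whitney $C^\infty$ topology. A generic frame is an ARS with the following two properties (see \cite{JM}):
\begin{enumerate}
\item it is \emph{transverse}: the matrix $X(q)$, as a function of $q$, is transverse to the manifolds of matrices of fixed rank;
\item if $n\geq 3$ it has step at most two: $\Delta+[\Delta,\Delta]=TM$.
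\end{enumerate}
An ARS of dimension $n\geq3$ with both properties is called \emph{nondegenerate}.

\subsection{Local models}

Let $\g$ be a finite dimensional nilpotent Lie algebra of complete vector fields that acts transitively on $\R^n=G/H$. A vector field that vanishes at $0$ and normalizes $\g$ is the projection of a linear vector field of $G$ (see \cite{Jo}). As in \cite{JM}, an ARS on $\R^n$ is called \emph{linear} if, for some such $\g$, each $X_i$ is the sum of a field of this kind and of an element of $\g$. Linear ARSs are real analytic.

Jouan and Manr\'iquez \cite{JM} proved that the nilpotent or solvable approximation of an ARS, when it is again an ARS, is linear. They also asked for generic normal forms, in particular at the points of corank larger than one. An approximation, however, need not be locally bi-Lipschitz to the original structure: it gives $d(q,q')$ only up to an error that is small compared with the distance to the base point. Our aim is to find out when linear ARSs are true local models.

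Two germs of frames $X$, $X'$ are \emph{equivalent} if $\varphi_*X=X'g$ for a local diffeomorphism $\varphi$ and a smooth function $g$ with values in $GL_n(\R)$. Such a $\varphi$ is locally bi-Lipschitz. Equivalence preserves transversality and nondegeneracy. A \emph{smooth linear model} of $X$ at $p$ is a linear ARS with a germ equivalent to the germ of $X$ at $p$.

\subsection{Statements}

\begin{theorem}\label{low}
Let $n\leq 4$. A generic ARS has at every point $p$ a smooth linear model, which is polynomial and transverse. The model, with distance $d'$, and the diffeomorphism $\varphi$ can be chosen so that
$$
\lim_{q,q'\to p,\ q\neq q'}\frac{d'(\varphi(q),\varphi(q'))}{d(q,q')}=1 .
$$
\end{theorem}

For the converse we allow a much larger class of models and of maps. We say that an ARS has an \emph{analytic model} at $p$ if some neighborhood of $p$ is bi-Lipschitz homeomorphic to an open subset of a nondegenerate real analytic ARS. The homeomorphism is not assumed to be differentiable.

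\begin{theorem}\label{high}
Let $n\geq5$. There is a nonempty open set $\U$ of frames on $M$ such that a generic element of $\U$ is a nondegenerate ARS having a point with no analytic model. In particular its germ at this point is not equivalent to any analytic germ, and has no smooth linear model.
\end{theorem}

Thus the existence of smooth linear models at all points is generic if and only if $n\leq4$.

\vskip 0.2cm
\noindent\textbf{Remarks}.
\begin{enumerate}
\item Generic surfaces are classified up to bi-Lipschitz maps in \cite{BCGS}. Metric normal forms, which contain arbitrary functions, are given in \cite{ABS} for $n=2$ and in \cite{BCGM} for $n=3$.
\item The smooth equivalence of tuples of vector fields was studied by Jakubczyk and Przytycki \cite{JP}. In corank one, Theorem \ref{low} rests on the classical theory of Pfaffian equations \cite{Ma,Zh,JZ}, and we claim no novelty for the normal forms used there. The main new step is the linearization at corank two points (Proposition \ref{corank2}).
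\item It is known that varying tangent cones can prevent a sub-Riemannian manifold from being locally bi-Lipschitz to a nilpotent group (see \cite{LOW}). Theorem \ref{high} excludes all nondegenerate analytic structures at once. We do not know whether the nondegeneracy of the target can be dropped for nonsmooth maps.
\end{enumerate}

\subsection{Classical results}

Besides the theorems of Thom, Borel and Darboux, we use the following.
\begin{enumerate}
\item[(N1)] A smooth vector field whose eigenvalues at a zero satisfy no relation $\mu_j=\sum m_i\mu_i$, with integers $m_i\geq 0$ and $\sum m_i\geq2$, is smoothly linearizable \cite{St}.
\item[(N2)] A smooth planar vector field with eigenvalues $\pm\mu\neq0$, real or imaginary, and with nonzero first saddle or focal quantity, is smoothly orbitally equivalent to a polynomial one. For a focus see \cite{Ta}; for a saddle apply \cite{Ch} to the formal orbital normal form.
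\item[(P)] A bi-Lipschitz map between open subsets of Carnot groups has almost everywhere a differential, which is a graded isomorphism with the same bi-Lipschitz constant \cite{Pa}.
\item[(B)] The metric tangent cone of a sub-Riemannian structure is its nilpotent approximation \cite{Be}. By Ascoli's theorem, a bi-Lipschitz homeomorphism therefore has at every point a \emph{blow-up}: a limit of rescalings, which is a bi-Lipschitz homeomorphism between the cones and fixes $0$.
\end{enumerate}

\section{The corank one case}

For a transverse ARS the set $\Z_1$ is a hypersurface. Choose locally along $\Z_1$ a nonzero covector field $\lambda$ that annihilates $\Delta$, and let $\alpha=\lambda|_{T\Z_1}$. This $1$-form is defined up to a nonvanishing factor, and its zeros are the \emph{tangency points}. Conversely, to a form $\alpha=\sum\alpha_i(x)dx_i$ on $\R^{n-1}$ we associate the frame
$$
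X^\alpha_i=\pa_{x_i}-\alpha_i(x)\pa_z\quad(i<n),\qquad X^\alpha_n=z\pa_z .
$$

\begin{lemma}\label{reduction}
Let $X$ be a transverse ARS and $p\in\Z_1$. Choose $\alpha$ as above, and any coordinates $x$ on $\Z_1$ centered at $p$.
\begin{enumerate}
\item The germ of $X$ at $p$ is equivalent to the germ of $X^\alpha$ at $0$.
\item If $\alpha$ is polynomial then $X^\alpha$ is a transverse linear ARS.
\end{enumerate}
\end{lemma}
\demo
1. Choose along $\Z_1$ a vector field transverse to $\Z_1$ on which $\lambda=1$. Extend $x$ to coordinates $(x,z)$ in which $\Z_1=\{z=0\}$ and this field is $\pa_z$. Then $\lambda=dz+\alpha$, and $X^\alpha$ generates the module of all fields annihilated by $\lambda$ along $\Z_1$. Hence $X=X^\alpha g$ with $g$ smooth. Since $\det X=z\det g$, transversality shows that $g$ is invertible.

2. Let $\g$ be spanned by the $\pa_{x_i}$ and the fields $P(x)\pa_z$, where $P$ is a polynomial with $\deg P\leq\deg\alpha$. It is nilpotent and transitive, its elements are complete, it contains $X_1^\alpha,\dots,X^\alpha_{n-1}$, and it is normalized by $z\pa_z$. The rank condition for $X$ implies $\alpha\not\equiv0$. The iterated brackets of the $X_j^\alpha$ with $[X^\alpha_n,X^\alpha_i]=\alpha_i\pa_z$ then produce $\pa_z$. Finally $\det X^\alpha=z$ gives transversality.
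\fin

Notice that a small perturbation $\beta$ of $\alpha$, supported near $p$, is realized by a small perturbation of the frame. It suffices to replace $\alpha$ by $\alpha+\chi(z)\beta$ in $X^\alpha g$, where $\chi$ is a cut-off function.

\begin{lemma}\label{poly}
For a generic ARS of dimension $n\leq4$ and every $p\in\Z_1$, the form $\alpha$ and the coordinates $x$ can be chosen so that $\alpha$ is polynomial.
\end{lemma}
\demo
On the jets of frames where $\det X=0$ and $d\det X\neq0$, the $k$-jet of $\alpha$ is locally a rational function of the $(k+1)$-jet of $X$. This function is a submersion, because multiplying $X$ on the left by an invertible matrix function preserves $\Z_1$ and changes $\lambda$ arbitrarily. By Thom's theorem we may thus discard any countable union of semialgebraic sets of jets of $\alpha$ of codimension larger than $n-1$. The following cases remain (see \cite{Ma,Zh}).

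If $n=2$ then $\alpha$ is a multiple of $dx$ or $x\,dx$ by a nonvanishing function. If $n=3$ then $\ker\alpha$ is spanned by a vector field that is nonzero or satisfies (N1). In both cases we are done, so let $n=4$.

\vskip 0.1cm
\emph{First case: $\alpha(0)=0$.} Generically $d\alpha(0)\neq0$, so that $\alpha=x\,dy+dF$ in some coordinates $(x,y,w)$, and $F_{ww}(0)\neq0$. The Morse lemma with parameters gives $\alpha=\beta\pm w\,dw$, where $\beta$ is a form in $(x,y)$ with $\beta(0)=0$ and $d\beta\neq0$. Generically (N1) applies to $\ker\beta$. We may then assume that $\beta=f\beta_0$ with $\beta_0$ linear and $f(0)=1$.

Put $\beta_t=(1-t+tf)\beta_0$ and define $L_t$ by $i_{L_t}d\beta_t=\beta_t$. For every function $h$ the Lie derivative of $\beta_t$ along $hL_t$ is $h\beta_t$. With $h=(1-f)/(1-t+tf)$, the flow of $hL_t$ conjugates $\beta_0$ to $\beta$. So $\alpha$ is linear in suitable coordinates.

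\vskip 0.1cm
\emph{Second case: $\alpha(0)\neq0$.} Write $\alpha\wedge d\alpha=H\,\vol$. If $H(0)\neq0$ we use Darboux's theorem. Otherwise $dH(0)\neq0$ generically, and we consider the restriction $a_0$ of $\alpha$ to the surface $S=\{H=0\}$. If $a_0(0)\neq0$, Martinet's theorem \cite{Ma} gives the form $dw+x^2dy$. If $a_0(0)=0$, this zero is generically nondegenerate. Using the flow of a field on which $\alpha=1$, we get $S=\{w=0\}$ and
$$
\alpha=dw+a_0+wa_1+w^2a_2+O(w^3),
$$
where the $a_j$ are forms on $S$. The conditions $H|_S=0$ and $dH(0)\neq0$ read
\begin{equation}\label{mart}
da_0=a_0\wedge a_1,\qquad da_1(0)\neq0 .
\end{equation}
They hold for every choice of the factor in $\alpha$ and of the coordinates on $S$.

Since $da_0(0)=0$, the orbital normal form of order three is
$$
a_0=du+\kappa u\,(x\,dy-y\,dx)+O(4),
$$
where $u$ is a nondegenerate quadratic form. Suppose $\kappa=0$. Then $du\wedge a_1=O(3)$, so that $a_1=c\,du+O(2)$ for a constant $c$, which contradicts (\ref{mart}). Hence $\kappa\neq0$, and by (N2) we may assume that $a_0$ is polynomial.

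The linear equation $da_0=a_0\wedge b$ now has polynomial coefficients and the formal solution $b=a_1$. Formal power series are faithfully flat over the ring of rational functions regular at $0$. So the equation has a rational solution $b$, regular at $0$, with the same $1$-jet as $a_1$. Put
$$
\beta=dw+a_0+wb+w^2a_2(0),\qquad \alpha_t=\alpha+t(\beta-\alpha).
$$
Each $\alpha_t$ satisfies (\ref{mart}), so $d\alpha_t|_{\ker\alpha_t}$ is $w$ times an area form. The form $\beta-\alpha$ is divisible by $w$ and is $O(3)$. Therefore a smooth field $W_t\in\ker\alpha_t$, vanishing at $0$, solves $i_{W_t}d\alpha_t=\alpha-\beta$ on $\ker\alpha_t$. Its flow maps $\ker\alpha$ to $\ker\beta$, and $\beta$ becomes polynomial once its denominator is cleared.
\fin

\section{The corank two case}

Near a point $0\in\Z_2$, take coordinates $(x,z)\in\R^{n-2}\times\R^2$ such that the $\pa_{x_i}$ span $\Delta_0$. Up to equivalence the frame is
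\begin{equation}\label{frame}
X_i=\pa_{x_i}+b_i\cdot\pa_z\quad(i\leq n-2),\qquad X_{n-2+j}=Y_j=a_j\cdot\pa_z\quad(j=1,2),
\end{equation}
where $b_i$ and $a_j$ take values in $\R^2$ and vanish at $0$. Transversality means that the $2\times2$ matrix $a$ with columns $a_1,a_2$ is a submersion at $0$. Let $A$ be its linear part.

In the rest of this section $n=4$, so the entries of $a$ are coordinates. We make two assumptions.
\begin{enumerate}
\item[(i)] The quadratic form $\det A(x,0)$ is nondegenerate.
\end{enumerate}
The pencil $A(x,0)$ can then be diagonalized over $\C$, and over $\R$ if this form is indefinite. After linear changes of the coordinates and of $(Y_1,Y_2)$ we obtain
\begin{equation}\label{pencil}
A=\begin{pmatrix}x_1&\ell_1(z)\\ \ell_2(z)&x_2\end{pmatrix},
\end{equation}
where $\ell_1,\ell_2$ are independent linear forms.
\begin{enumerate}
\item[(ii)] The numbers $\pa\ell_1/\pa z_2$ and $\pa\ell_2/\pa z_1$ are nonzero.
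\end{enumerate}
The $1$-jets of corank two that violate (i) or (ii) have codimension at least $5$, so a generic frame avoids them.

\begin{proposition}\label{corank2}
Let $n=4$. A transverse germ of corank two that satisfies (i) and (ii) is equivalent to
$$
X^0=(\pa_{x_1},\ \pa_{x_2},\ Y_1^0,\ Y_2^0),\qquad Y^0_j=A(x,z)e_j\cdot\pa_z ,
$$
which is a transverse linear ARS on the abelian group $\R^4$.
\end{proposition}
\demo
Let $\D$ and $\D^0$ be the modules generated by $X$ and $X^0$, and let $E$ be the Euler field of $\R^4$. We construct a field $E+O(2)$ that preserves $\D$. Degrees and orders refer to the coefficients of vector fields, all the coordinates having weight one.

\vskip 0.1cm
\emph{Step 1: the homogeneous equation.} Let $k\geq2$, let $R_1,R_2$ be homogeneous fields of degree $k-1$, and let $R_3,R_4$ be homogeneous of degree $k$. We claim that some field $W$ of degree $k$ satisfies $[W,X_i^0]\equiv R_i$ modulo $\D^0$ for all $i$. This is a linear problem, so we may work over $\C$ and assume (\ref{pencil}).

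The planes $\Pi_j=\{x_j=\ell_j=0\}$ are complementary, and $dz_j$ annihilates $\D^0$ along $\Pi_j$. Put $c=dz_1([Y^0_1,Y^0_2])$ and
$$
O_1(R)=\big(dz_1(R_2),\ dz_1(R_4+cR_1)\big)\big|_{\Pi_1},
$$
and define $O_2$ symmetrically. The expressions $O_j([W,X^0])$ vanish for $W\in\D^0$. Indeed on $\D^0$ they are linear over the functions, and they vanish on the four generators.

For $W=\eta\cdot\pa_z$, with $\eta$ homogeneous of degree $k$ in the variables $(x_2,\ell_2)$, we have
$$
O_1([W,X^0])=\big(-\pa_{x_2}\eta_1,\ \ell_1(\eta)-Y^0_2\eta_1\big)\big|_{\Pi_1}.
$$
The variables $(x_2,\ell_2)$ are coordinates on $\Pi_1$. We can make this expression equal to $O_1(R)$ by choosing first $\eta_1$ and then, thanks to (ii), $\eta_2$. Since $W$ vanishes to order $k\geq2$ along $\Pi_2$, it does not contribute to $O_2$. After the symmetric operation we may therefore assume $O_1(R)=O_2(R)=0$.

Now $dz_1(R_2)$ lies in the ideal $(x_1,\ell_1)$, so $R_2\equiv u\,\pa_{z_2}$ for some $u$. The field $W=-uY^0_2$ removes $R_2$ and does not change $R_1$ modulo $\D^0$. We remove $R_1$ in the same way. As $O_1$ still vanishes, we get $R_4\equiv v\,\pa_{z_2}$. The field $W=v\,\pa_{x_2}$ removes $R_4$ and does not change the other three modulo $\D^0$. The same applies to $R_3$, and the claim is proved.

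The fields $[E,X_i]+X_i$ for $i=1,2$ vanish at $0$, and the fields $[E,Y_j]$ are $O(2)$. We apply the claim for $k=2,3,\dots$; at each stage, replacing $X^0$ by $X$ only creates terms of higher order. Borel's lemma gives a smooth field $E+O(2)$ whose brackets with the $X_i$ belong to $\D$ up to flat terms.

\vskip 0.1cm
\emph{Step 2: the flat equation.} Given fields $R_i$ flat at $0$, we solve $[W,X_i]\equiv R_i$ modulo $\D$ with $W$ flat. Identify a row $\lambda\in\R^2$ with the covector $\lambda\cdot(dz-\sum b_idx_i)$, and let
$$
\Sigma=\{(q,[\lambda]):\ \lambda a(q)=0\}
$$
be the projectivized annihilator of $\Delta$. In the chart $\lambda=(1,s)$ it has coordinates $(s,y)$, where $y$ is the second row of $a$. Its part outside $\{y=0\}$ is identified with $\Z\setminus\{0\}$.

Consider on $\Sigma$ the skew matrix $G=(\lambda[X_i,X_j])$. On $\{y=0\}$ its Pfaffian is a quadratic form in $\lambda$, equal to $-\lambda_1\lambda_2$ in the coordinates of (\ref{pencil}). Near $\{y=0\}$ the set $S=\{\Pf G=0\}$ is thus empty if $\det A(x,0)$ is definite. Otherwise it consists of two graphs $s=\sigma(y)$, one in each chart, on which $G$ has rank two. We first arrange that the vector $r=(\lambda(R_i))_i$ annihilates $\ker G$ along $S$.

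Let $k\in\ker G$. The Hamiltonian lift of $\sum k_iX_i$ is tangent to the annihilator of $\Delta$, and projects to a vector $\xi_k$ tangent to $\Sigma$. For $w=\lambda(W)$ we get
$$
\sum k_i\,\lambda[X_i,W]=\xi_kw+c_kw ,
$$
where $c_k$ is smooth and independent of $W$. At the point $s=0$, $y=0$, the kernel of $G$ is spanned by $Y_2$ and a vector $X_2+\mathrm{const}\cdot Y_1$. For the first one $\xi_k=-(\pa\ell_1/\pa z_2)\pa_s\neq0$, and for the second one $\xi_k$ has a nonzero $y$-component. Along $S$, the bundle $\ker G$ has therefore a basis $k',k''$ such that $\xi_{k'}$ is nonzero and tangent to $S$, and $\xi_{k''}$ is transverse to $S$.

Consider the equations $\xi_kw+c_kw=-k\cdot r$ along $S$. For $k'$ this is a regular transport equation for $w_0=w|_S$. We solve it with zero data on a curve through $y=0$, so that $w_0$ is flat at $y=0$. The equation for $k''$ then prescribes $w_1=\pa_sw|_S$, which is also flat. Put $w=\chi(s)\big(w_0(y)+(s-\sigma(y))w_1(y)\big)$, with $\chi$ a cut-off function. On $\Z\setminus\{0\}$ the function $s$ is homogeneous of degree $0$ in $a$, so $w$ extends to a smooth function $f$ flat at $0$. The field $W=f\pa_{z_1}$, and its analogue for the other graph, achieve the desired reduction.

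We now use polar coordinates $a=\rho\omega$. The set $\Z$ becomes a smooth hypersurface transverse to $\{\rho=0\}$, with defining function $\rho^{-2}\det a$. On this hypersurface $0$ is a regular value of $\Pf G$. Functions flat at $0$ correspond to functions flat along $\{\rho=0\}$, and division by a defining function preserves this flatness.

There is a matrix $G^\sharp$, linear in $G$, such that $GG^\sharp=G^\sharp G=(\Pf G)I$. On $S$ the vector $r$ lies in the image of $G$, so $G^\sharp r=0$. Hence $u=G^\sharp r/\Pf G$ is smooth and flat, does not depend on the scaling of $\lambda$, and solves $Gu=r$. Extend $u$ to a flat function near $0$. The field $W=-\sum u_jX_j$ satisfies $\lambda[W,X_i]=r_i$ on $\Z\setminus\{0\}$. We are left with flat fields $R_i$ such that $\operatorname{adj}(X)R_i$ vanishes on $\Z$. It is then divisible by $\det X=\det a$, which means that $R_i\in\D$.

\vskip 0.1cm
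\emph{Step 3: conclusion.} We have found a smooth field $E+O(2)$ that preserves $\D$. By (N1) it equals $E$ after a change of coordinates tangent to the identity. Hence $\Delta_{\varepsilon q}=\Delta_q$ for $0<\varepsilon\leq1$. Letting $\varepsilon\to0$ in $X_1(\varepsilon q)$, $X_2(\varepsilon q)$ and $Y_j(\varepsilon q)/\varepsilon$, we see that $X_i^0(q)\in\Delta_q$ for all $i$. So $\operatorname{adj}(X)X^0$ vanishes on $\Z$.

A smooth function that vanishes on $\Z$ is divisible by $\det a$. For its Taylor series in $a$ this holds because $\det$ is an irreducible indefinite quadratic form, and for the flat remainder it was seen above. Thus $X^0=Xg$ with $g$ smooth. The determinants of $X$ and $X^0$ have the same quadratic part, so $\det g(0)=1$.

Finally $X^0$ is transverse because $A$ is invertible, and the brackets $[\pa_{x_i},Y^0_j]$ give the rank condition everywhere.
\fin

\noindent\textit{Proof of Theorem \ref{low}.}
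Outside $\Z$ the model is Euclidean. For $n\leq4$ a transverse frame has corank at most two, and corank two only if $n=4$. Lemmas \ref{reduction} and \ref{poly} and Proposition \ref{corank2} give $\varphi_*X=X'g$, where $X'$ is a polynomial transverse linear ARS. The same is true of $X'g(0)$, so we may assume $g(0)=I$. The controls of a curve in the two frames are related by $g$, and almost minimizing curves between points close to $p$ stay close to $p$. The ratio of the distances therefore tends to $1$.
\fin

\section{Bi-Lipschitz invariants}

Let $\alpha$ be a nonvanishing $1$-form on a manifold $Q$. In local coordinates put
$$
d_\alpha(q,q')=|q'-q|+|\alpha_q(q'-q)|^{1/2}.
$$
Locally, and up to bounded factors, this quasi-distance depends only on $\ker\alpha$. Its Hausdorff dimension is $\dim Q+1$. Its restriction to a submanifold on which $\alpha$ does not vanish is of the same kind. We denote by $\omega_q$ the restriction of $d\alpha$ to $\ker\alpha_q$, and by $K_q$ the kernel of $\omega_q$. Where $\dim K$ is constant, $K$ is tangent to the \emph{characteristic foliation}.

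\begin{lemma}\label{box}
For a transverse ARS, near a point of $\Z_1$ that is not a tangency point, the restriction of $d$ to $\Z_1$ is comparable to $d_\alpha$.
\end{lemma}
\demo
We use the frame $X^\alpha$. Along a unit speed curve of length $r$ issued from $q=(x_0,0)$, both $x-x_0$ and $z$ are $O(r)$. So is the derivative of $z+\alpha_q(x-x_0)$. This gives $d_\alpha\leq Cd$. Conversely let $q'=(x_1,0)$. The constant control $(x_1-x_0,0)$ leads from $q$ to a point at Euclidean distance $O(d_\alpha(q,q')^2)$ from $q'$. Since the step is two, $d$ is bounded by a multiple of the square root of the Euclidean distance, and $d\leq Cd_\alpha$ follows.
\fin

\begin{lemma}\label{strata}
A bi-Lipschitz homeomorphism between open subsets of nondegenerate ARSs preserves each $\Z_r$ and the set of tangency points.
\end{lemma}
\demo
The Riemannian density $|\det X|^{-1}$ is not integrable near any point of $\Z_1$, and $\Z_1$ is dense in $\Z$. So $\Z$ is the set of points near which the Hausdorff measure $\mathcal H^n$ is infinite, and it is preserved.

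Near a point of $\Z_r$, the pair $(M,\Z)$ is the product of $\R^{n-r^2}$ with the pair formed by the $r\times r$ matrices and the singular ones. The complement of $\Z$ has thus the local homotopy type of $O(r)$, which determines $r$.

At a tangency point of step two, $z$ has weight two and the nilpotent approximation of $X_n^\alpha$ vanishes. The tangent cone is then a Carnot group of Hausdorff dimension $n+1$. At any other point $p\in\Z_1$ the approximation of $X^\alpha_n$ is $-\alpha_p(x)\pa_z$. The cone is then a transverse ARS of corank at most one without tangency points, and its Hausdorff dimension is $n$ by Lemma \ref{box}. We conclude by (B).
\fin

For $q\in Q$, choose coordinates $(v,t)\in\ker\alpha_q\times\R$ centered at $q$ such that the leading part of $\alpha$ for the dilations $(\varepsilon v,\varepsilon^2t)$ is $dt+\frac12\omega_q(v,dv)$. The rescalings of $d_\alpha$ converge locally uniformly to
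$$
|v'-v|+|t'-t+\tfrac12\omega_q(v,v')|^{1/2}.
$$
This is a left-invariant quasi-distance on the nilpotent group $G_q$ defined by $\omega_q$, of which $K_q$ is a central subgroup. A bi-Lipschitz homeomorphism $\varphi:(Q,d_\alpha)\to(Q',d_{\alpha'})$ has therefore blow-ups $\psi:G_q\to G'_{\varphi(q)}$ at every point.

\begin{lemma}\label{pansu}
With these notations:
\begin{enumerate}
\item $\dim K_q=\dim K'_{\varphi(q)}$, and the exterior powers satisfy $|\omega_q^j|\asymp|(\omega'_{\varphi(q)})^j|$, locally uniformly in $q$;
\item $\psi$ maps the cosets of $K_q$ onto the cosets of $K'_{\varphi(q)}$;
\item where $\dim K$ is constant, $\varphi$ maps characteristic leaves onto characteristic leaves.
\end{enumerate}
\end{lemma}
\demo
The group $G_q$ is rectifiably connected if and only if $\omega_q\neq0$. If $\omega_q=0$, the cosets of $K_q$ are its rectifiable components, and 1 and 2 are clear.

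Otherwise both groups are Carnot groups. By (P), a differential of $\psi$ gives a linear isomorphism $L$ and a number $c$ such that $L^*\omega'=c\,\omega$. Moreover $L^{\pm1}$ and $c^{\pm1}$ are bounded in terms of the bi-Lipschitz constant. This proves 1, and shows that $L(K)=K'$. By Fubini's theorem, the composition of $\psi$ with $G'\to G'/K'$ has zero metric derivative almost everywhere on almost every line with a given direction in $K$. It is constant on these lines, and by continuity on all the cosets of $K$. Applying this also to $\psi^{-1}$ we get 2.

If $\dim K$ is constant, Darboux's theorem identifies $(Q,\ker\alpha)$ locally with $G_q$. The same argument then applies to $\varphi$ itself, which proves 3.
\fin

\section{The odd dimensional case}

Let $n=2m+1\geq5$. We work on a part of $\Z_1$ where $\alpha\neq0$, and define a vector field $V$ on it by
$$
i_V\vol=\alpha\wedge(d\alpha)^{m-1}.
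$$
Its zero set is $N=\{\dim K\geq3\}$, and it spans $K$ elsewhere. The Lie derivative $L_V\alpha=i_Vd\alpha$ is a multiple of $\alpha$, and $|V|\asymp|\omega^{m-1}|$.

\subsection{Hyperbolic zeros and fold points}

Near a point where $\dim K=3$, we split off a nondegenerate block of $\omega$ of size $2m-4$. This gives $V=f_1\xi_1+f_2\xi_2+f_3\xi_3$, where the $\xi_i$ are independent and span $K$ along $N$. Hence $DV(q)$ takes values in $K_q$ for $q\in N$. Its trace vanishes, because $(d\alpha)^m=0$ on $N$. Where $DV$ has rank three, $N$ is a submanifold of codimension three that persists under perturbation.

Such a zero $q$ is called \emph{hyperbolic} if $DV(q)|_{K_q}$ is invertible. A traceless automorphism of $\R^3$ has no purely imaginary eigenvalue, so $N$ is then normally hyperbolic near $q$.

A zero $p$ with $\dim K_p=3$ is called a \emph{fold point} if:
\begin{enumerate}
\item $DV(p)$ has rank three;
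\item the eigenvalues of $DV(p)|_{K_p}$ are $0$ and $\pm i\mu$, with $\mu>0$;
\item the real eigenvalue $\nu(q)$ of $DV(q)|_{K_q}$, defined for $q\in N$ near $p$, has a nonzero derivative along the line $K_p\cap T_pN$.
\end{enumerate}
These conditions do not depend on the choice of $\alpha$ and $\vol$. Since $\nu$ changes sign, the existence of a fold point is an open property of the frame.

\vskip 0.2cm
\noindent\textbf{Example 1}

In $\R^{2m}$ put $u=x^2+y^2$ and
$$
\alpha_0=dt+u\,ds+(t-s^2)(x\,dy-y\,dx)+\sum_{i=1}^{m-2}v_i\,dw_i .
$$
For a suitable constant volume form,
$$
V=(s^2-t)\pa_s+x\pa_y-y\pa_x-\Big(s+\frac u2\Big)(x\pa_x+y\pa_y)-u\sum v_i\pa_{v_i};
$$
one checks that $\alpha_0(V)=0$ and $i_Vd\alpha_0=-u\alpha_0$. Here $N=\{x=y=0,\ t=s^2\}$. Along $N$ the space $K$ is spanned by $\pa_s,\pa_x,\pa_y$, and the eigenvalues are $2s$ and $-s\pm i$. So $0$ is a fold point of the nondegenerate ARS $X^{\alpha_0}$.
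\fin

Let $\gamma$ be an orbit of $V$ that joins two hyperbolic zeros, and let $q\in\gamma$. Consider the points near $q$ whose backward orbit stays in a sufficiently small neighborhood of the closure of the backward orbit of $q$. They form a germ of submanifold $\Gamma^u$, which is the local unstable manifold of $N$ transported by the flow. Forward orbits define in the same way a germ $\Gamma^s$.

\begin{lemma}\label{rigid}
Suppose that a neighborhood of $\overline\gamma$ in a nondegenerate ARS is bi-Lipschitz homeomorphic to an open subset of a nondegenerate analytic ARS. If $\Gamma^u\cap\Gamma^s$ has interior points in $\Gamma^u$ arbitrarily close to $q$, then $\Gamma^u\subset\Gamma^s$ as germs.
\end{lemma}
\demo
Let $\varphi$ be the homeomorphism. By Lemmas \ref{box} and \ref{strata}, we can apply Lemma \ref{pansu} to its restriction to $\Z_1$. So $\varphi(N)=N'$, the nonconstant orbits of $V$ are mapped onto those of $V'$, and $|V'\circ\varphi|\asymp|V|$. Locally $V'$ can be chosen analytic.

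Let $p$ be an end of $\gamma$, and let $\psi$ be a blow-up at $p$. Rescaling the last estimate we get
$$
|DV'(\varphi(p))v'|\asymp|DV(p)v|\qquad\mbox{when }(v',t')=\psi(v,t).
$$
Since $\psi(K_p)=K'_{\varphi(p)}$, the map $DV'(\varphi(p))$ is injective on $K'_{\varphi(p)}$. So $\varphi(p)$ is a hyperbolic zero.

By the stable manifold theorem with parameters, the local stable and unstable manifolds of an analytic normally hyperbolic manifold of zeros are analytic. The germs $\Gamma^u$ and $\Gamma^s$ were defined topologically, so their images are germs of analytic submanifolds. The identity theorem gives $\varphi(\Gamma^u)\subset\varphi(\Gamma^s)$.
\fin

\subsection{Flat perturbations}

The next proof first makes a formal symmetry exact, and then breaks the resulting connections. This device comes from bifurcation theory (see \cite{BV}).

\begin{proposition}\label{flat}
Let $p$ be a fold point of a nondegenerate ARS, and let $\Omega$ be a neighborhood of $p$. There are arbitrarily $C^\infty$-small perturbations of the frame for which $\Omega$ is not bi-Lipschitz homeomorphic to any open subset of a nondegenerate analytic ARS.
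\end{proposition}
\demo
By the observation following Lemma \ref{reduction}, it is enough to perturb $\alpha$ near $p$.

\vskip 0.1cm
\emph{Step 1: a symmetry.} The semisimple part of $DV(p)$ is $\mu J$, where $J=x\pa_y-y\pa_x$ generates the rotations of a plane contained in $K_p$. In formal Poincar\'e--Dulac coordinates, $V$ commutes with $J$. On each space of $k$-jets of $1$-forms at $p$, the operator $\mu L_J$ is then the semisimple part of $L_V$, hence a polynomial in $L_V$. It follows that $L_J$, and so the rotations, preserve the jets of the multiples of $\alpha$.

Realize these coordinates by Borel's lemma, and let $\bar\alpha$ be the average of $\alpha$ under the rotations. Then $\bar\alpha=e\alpha$ up to a flat term, for a smooth function $e$. We have $e(p)=1$ because $\alpha_p$ vanishes on $K_p$. By flatness, the form $\bar\alpha/e-\alpha$, cut off in a ball of radius $\varepsilon$, tends to $0$ in $C^\infty$ with $\varepsilon$. After a small perturbation and a change of factor we may therefore assume that $\alpha$ is rotation invariant near $p$, which is still a fold point. We take $\vol$ invariant too, so that $V$ is invariant.

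\vskip 0.1cm
\emph{Step 2: connections.} The field $V$ is tangent to $F=\{x=y=0\}$. Since $\mu\neq0$, its $(x,y)$-component does not vanish outside $F$ near $p$. So $N$ is a hypersurface of $F$, and $V|_F=f\xi$, where $f$ is a defining function of $N$ in $F$. The rank of $DV(p)$ on $T_pF$ is one. Hence $\xi(p)\neq0$, and this vector spans $K_p\cap T_pF=K_p\cap T_pN$. Along $N$ we have $\nu=\xi f$, so that
$$
f(p)=\xi f(p)=0,\qquad \xi^2f(p)\neq0,\qquad df(p)\neq0 .
$$
Consequently some orbits of $\xi$, arbitrarily close to $p$, cut $N$ transversally at two points. The segment between them is an orbit $\gamma$ of $V$ that goes from a zero with $\nu>0$ to a zero with $\nu<0$. The two other eigenvalues have real part $-\nu/2$. So both zeros are hyperbolic, and $\Gamma^u=\Gamma^s=F$ along $\gamma$ and along the neighboring orbits in $F$. We fix such a $\gamma$, with closure in the interior of $\Omega$.

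\vskip 0.1cm
\emph{Step 3: breaking some connections.} Take a small rotation invariant hypersurface $\Lambda\subset\Z_1$ transverse to $\gamma$. The form $\alpha_\Lambda=\alpha|_\Lambda$ is a contact form. In a flow box $\Lambda\times(-1,1)$, with second coordinate $\tau$, we have $\ker\alpha=\ker\alpha_\Lambda$ and $F=F_0\times(-1,1)$, where $F_0=F\cap\Lambda$.

Denote by $\vec h$ the contact vector field on $\Lambda$ with Hamiltonian $h$. The field $\vec x$ is tangent to $\{x=0\}$. Along $F_0$, invariance shows that the plane of $\pa_x,\pa_y$ lies in $\ker\alpha_\Lambda$ and is $d\alpha_\Lambda$-orthogonal to $TF_0$. Hence $dy(\vec x)\neq0$ near $F_0$.

Choose a function $k\geq0$ on $\Lambda$ with small compact support, such that $\{k>0\}\cap F_0$ is an open ball of $F_0$. For $h=kx$ we have $\vec h=k\vec x$ on $\{x=0\}$. In the flow box we replace $\ker\alpha$ by the kernel of
$$
\alpha_\Lambda-\varepsilon\chi(\tau)\,h\,d\tau ,
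$$
where $\chi\geq0$ is a nonzero bump function. The new characteristic field is $\pa_\tau+\varepsilon\chi\vec h$. An orbit that enters at a point of $F_0$ where $k=0$ is unchanged. If it enters at a point of $F_0$ where $k>0$, it stays in $\{x=0\}$ and leaves the box with $y\neq0$.

Let $q$ be the entrance point corresponding to a boundary point of the ball. Its orbit still joins two hyperbolic zeros. At $q$ we have $\Gamma^u=F$ and $\Gamma^u\cap\Gamma^s=F\cap\{k=0\}$. The conclusion follows from Lemma \ref{rigid}.
\fin

\subsection{Genericity}

\noindent\textit{Proof of Theorem \ref{high} for odd $n$.}
Fix a chart of $M$, and write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ centered at $0$. Let $\U$ be the set of frames that are nondegenerate on $\mathbb B_1$ and have a fold point in the interior of $\mathbb B_{1/2}$. It is open, and it is nonempty by Example 1.

After a rescaling of the coordinates, every nondegenerate analytic germ is represented by a frame that is nondegenerate on $\mathbb B_1$ and has a bounded holomorphic extension to the complex ball of radius $2$. By Montel's theorem, and since nondegeneracy is an open condition, the set of these frames is an increasing union of sets $\mathcal A_L$ that are compact in $C^\infty(\mathbb B_1)$.

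To compute distances, we multiply all frames by a fixed cut-off function that equals $1$ on $\mathbb B_{3/4}$ and is positive exactly on the interior of $\mathbb B_1$. This does not change them locally in the interior of $\mathbb B_{3/4}$. The resulting distances are complete, and depend continuously on the frame, uniformly on compact sets (see \cite{ABB}).

For integers $L\geq5$, let $\mathcal F_L$ be the set of $X\in\U$ with the following property. For each $q\in\mathbb B_{1/2}$ there are $X'\in\mathcal A_L$ and an embedding of the Euclidean ball of center $q$ and radius $1/L$ into $\mathbb B_{1/2}$, which is $L$-bi-Lipschitz for the distances of $X$ and $X'$.

The set $\mathcal F_L$ is closed in $\U$, by the compactness of $\mathcal A_L$ and Ascoli's theorem. The embeddings are open by invariance of domain, so $\mathcal F_L$ has empty interior by Proposition \ref{flat}. Finally, if $X$ has an analytic model at each point of the compact set $\mathbb B_{1/2}$, it belongs to some $\mathcal F_L$. Such frames form therefore a meagre subset of $\U$.
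\fin

\section{The even dimensional case}

Let $n\geq6$ be even. The obstruction now comes from $\Z_2$.

\subsection{Nilpotent approximations at corank two points}

At a point of $\Z_2$ of step two, and after a quadratic change of $z$, the nilpotent approximation of (\ref{frame}) is
$$
\widehat X_i=\pa_{x_i}+\tfrac12B(x,e_i)\cdot\pa_z,\qquad \widehat Y_j=A(x)e_j\cdot\pa_z .
$$
Here $B$ is a skew form on $\R^{n-2}$ with values in $\R^2$, and from now on $A$ denotes the restriction of $da$ to $\Delta=\R^{n-2}$. We call this structure $T(A,B)$. For a row $\lambda\in\R^2$ put
$$
P(\lambda)=\Pf\begin{pmatrix}\lambda B&(\lambda A)^T\\-\lambda A&0\end{pmatrix},
$$
where $\lambda A$ is viewed as a map from $\R^{n-2}$ to $\R^2$. This is the Pfaffian of the matrix $(\lambda[X_i,X_j])$, a binary form of degree $n/2$.

Suppose that $A$ is onto. Then $P(\lambda)=0$ if and only if the restriction of $\lambda B$ to $E_\lambda=\ker\lambda A$ has a nonzero kernel $K_\lambda$, and $\dim K_\lambda=2$ at a simple root. Put also $P_0(\lambda)=\Pf(\lambda B|_{\ker A})$, with $P_0=1$ if $n=6$.

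We say that the point, or $T(A,B)$, is \emph{split} if $A$ is onto and $P$ has $n/2$ distinct real projective roots, none of which is a root of $P_0$. This is an open condition. The \emph{marked lines} are the lines $\ker\lambda\subset\R^2=TM/\Delta$, where $\lambda$ is a root of $P$ or, if $n=8$, the root of $P_0$. There are three of them for $n=6$, and at least five for $n\geq8$. They are intrinsic. They vary smoothly along the split part of $\Z_2$, and analytically if the ARS is analytic.

\begin{proposition}\label{cones}
Let $\psi:T(A,B)\to T(A',B')$ be a bi-Lipschitz homeomorphism that fixes $0$, between two such nilpotent approximations. If $T(A,B)$ is split then:
\begin{enumerate}
\item $T(A',B')$ is split;
\item $\psi$ restricts to a linear automorphism of the plane $\{x=0\}$, which maps the marked lines onto the marked lines.
\end{enumerate}
\end{proposition}
\demo
Write $T$ and $T'$ for the two structures. The first one is a nondegenerate ARS without tangency points. Its regular part, $\Z_1$ and $\Z_2$ have Hausdorff dimensions $n$, $n$ and $n-2$.

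\vskip 0.1cm
\emph{Step 1: $A'$ is onto.} The quadratic form $\det A'$ is not zero. Otherwise the rank of $T'$ would be less than $n$ everywhere, and its Hausdorff dimension would exceed $n$ near an equiregular point.

The set $\psi(\Z)$ consists of the points near which $\mathcal H^n$ is infinite, so it lies in $\{\det A'=0\}$. Its complement has the homotopy type of $O(2)$, that is of two circles. If $\det A'$ were semidefinite, $\psi(\Z)$ would lie in a proper linear subspace, and its complement would be connected or would consist of two half-spaces. So $\det A'$ has signature $(i,j)$ with $i,j\geq1$. Its regular zeros are then dense in its zero set, so $\psi(\Z)=\{\det A'=0\}$. The complement has the homotopy type of $S^{i-1}\sqcup S^{j-1}$. Thus $i=j=2$ and $A'$ is onto.

Consequently $T'$ is also a nondegenerate ARS without tangency points. By Lemma \ref{strata}, $\psi$ preserves $\Z_1$ and $\Z_2=\ker A\times\R^2$.

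\vskip 0.1cm
\emph{Step 2: the sheets.} The hypersurface $\Z_1$ is the disjoint union of the connected sheets
$$
S_\lambda=(E_\lambda\setminus\ker A)\times\R^2,\qquad[\lambda]\in\R P^1 .
$$
The form $\alpha$ is contact at a point if and only if the matrix $(\lambda[X_i,X_j])$ is invertible there. This is immediate for the frame $X^\alpha$, and the matrix changes by a congruence under equivalence. So the noncontact locus is the union of the sheets with $P(\lambda)=0$, and similarly in $T'$.

By Lemmas \ref{box} and \ref{pansu}, $\psi$ preserves this locus. Hence $P'\not\equiv0$, and $\psi$ induces a bijection $\lambda\mapsto\lambda'$ between the real roots of $P$ and of $P'$, with $\psi(S_\lambda)=S'_{\lambda'}$. In particular $P'$ has $n/2$ simple real roots.

\vskip 0.1cm
\emph{Step 3: the marked lines.} On $S_\lambda$ we have $\alpha=\lambda\cdot(dz-\frac12B(x,dx))$. The characteristic leaves of this form are the components of the traces on $S_\lambda$ of the translates of the three dimensional space $K_\lambda\oplus\ker\lambda$. By Lemma \ref{pansu} they are mapped onto those of $S'_{\lambda'}$.

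Since $P_0(\lambda)\neq0$ we have $K_\lambda\cap\ker A=0$. The translate through a point $q\in\Z_2$ therefore meets $\Z_2$ in the line $q+\ker\lambda$, and it is the closure of a single leaf. Its image is closed, homeomorphic to $\R^3$, and contained in a translate of $K'_{\lambda'}\oplus\ker\lambda'$. By invariance of domain it equals this translate. Intersecting with $\Z_2'$ we get
$$
\psi(q+\ker\lambda)=\psi(q)+\big((K'_{\lambda'}\cap\ker A')\oplus\ker\lambda'\big).
$$
The left-hand side is a curve, so $K'_{\lambda'}\cap\ker A'=0$. Then $E'_{\lambda'}=K'_{\lambda'}\oplus\ker A'$, which gives $P_0'(\lambda')\neq0$. This proves 1.

Moreover $\psi$ maps the lines of $\Z_2$ parallel to $\ker\lambda$ onto lines parallel to $\ker\lambda'$, for at least three directions. So it preserves the plane $\{x=0\}$. In suitable linear coordinates its restriction is $(f_1(z_1),f_2(z_2))$, with $f_1(z_1)+f_2(z_2)=f_3(z_1+z_2)$. By Cauchy's functional equation it is linear.

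Finally let $n=8$. The image of $B|_{\ker A}$ is the last marked line $\ell$. The points that can be joined to $0$ by a rectifiable curve in $\Z_2$ form the set $\ker A\times\ell$. This set is preserved, hence $\psi(\ell)=\ell'$.
\fin

\subsection{Moving the marked lines}

Call a split point \emph{flexible} if the map $B\mapsto P$ is a submersion there, when $A$ and $B|_{\ker A}$ are kept fixed. This is again an open condition.

Let us add to each of the first $n-2$ fields $X_i$ of (\ref{frame}) a term $C_i(a)\cdot\pa_z$, linear in the entries of $a$ and with smooth coefficients. This does not change $\Z_2$, nor $\Delta$ and $A$ along $\Z_2$. It adds to $B(e_i,e_j)$ the term $C_j(Ae_i)-C_i(Ae_j)$. Where $A$ is onto, we obtain in this way any smooth family, along $\Z_2$, of skew forms that vanish on $\ker A\times\ker A$. The implicit function theorem gives the following.

\begin{lemma}\label{move}
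Near a flexible point, every small smooth perturbation of the roots of $P$ along $\Z_2$ is realized by a small perturbation of the frame that does not change $\Z_2$, $\Delta|_{\Z_2}$ and $P_0$. \hfill$\blacksquare$
\end{lemma}

\noindent\textbf{Example 2}

Write $\R^{n-2}$ as the sum of the space of $2\times2$ matrices and of $\R^{n-6}$, with coordinates $y$, and let $A$ be the first projection. If $v=(\lambda_2,-\lambda_1)^T$, then $E_\lambda$ is spanned by $v\otimes e_1$, $v\otimes e_2$ and $\R^{n-6}$. Take
$$
\lambda B|_{\R^{n-6}}=\sum_k\ell_k(\lambda)\,dy_{2k-1}\wedge dy_{2k},
$$
where the $\ell_k$ are nonzero and pairwise independent linear forms, so that $P_0=\prod\ell_k$.

The other components of $B$ can be chosen so that $b(\lambda)=\lambda B(v\otimes e_1,v\otimes e_2)$ is any cubic form, and the $\lambda B(v\otimes e_j,\pa_{y_i})$ are any quadratic forms. Let the latter be $|\lambda|^2$ for $(j,i)=(1,2k-1)$, $c_k|\lambda|^2$ for $(j,i)=(2,2k)$, and $0$ otherwise. Then
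$$
P=\pm P_0\Big(b-\sum_k\frac{c_k|\lambda|^4}{\ell_k}\Big).
$$
The map $(b,c)\mapsto P$ is linear. Evaluation at the roots of $P_0$ shows that it is injective. By a dimension count it is a bijection onto the binary forms of degree $n/2$.

Using the modification above, we let $(b,c)$ depend on the point of $\Z_2$. We obtain nondegenerate frames, with flexible points, for which the roots of $P$ are arbitrary smooth functions on $\Z_2$, provided that they are distinct and different from the roots of $P_0$.
\fin

\subsection{Genericity}

\noindent\textit{Proof of Theorem \ref{high} for even $n$.}
We construct a nonempty open set $\U$ of frames, a compact interval $\mathcal I$, and a continuous open map $X\mapsto\theta_X$ from $\U$ to $C^\infty(\mathcal I)$, with the following property:
\begin{center}
if $X$ has an analytic model at every point, then $\theta_X$ is analytic on some subinterval.
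\end{center}
The nowhere analytic functions are residual in $C^\infty(\mathcal I)$ (see \cite{Mo}), and the preimage of a residual set by a continuous open map is residual. So this will prove the theorem.

In both cases below, $\U$ is the set of frames that are sufficiently close, on a small coordinate ball, to a frame given by Example 2. In this ball they are nondegenerate and all points of $\Z_2$ are flexible. If $\varphi$ is a bi-Lipschitz homeomorphism onto an analytic model, Lemma \ref{strata} and Proposition \ref{cones} show that it maps these points to split points.

\vskip 0.1cm
\emph{The case $n\geq8$.} Number the marked lines so that the fifth one comes from a root of $P$. Let $I_1$ and $I_2$ be the cross-ratios of the first three with the fourth and with the fifth. We choose the frame of Example 2 so that the set of marked lines has no nontrivial projective symmetry, and so that
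$$
I=(I_1,I_2)=\mathrm{const}+(w_1,\ w_2^2+\dots+w_{n-4}^2)
$$
in some coordinates $w$ on $\Z_2$. For $X\in\U$ and $s$ in a fixed small interval $\mathcal I$, the function $I_2$ has on $\{I_1=s\}$ a unique minimum, which is nondegenerate. Let $\theta_X(s)$ be its value. The map $X\mapsto\theta_X$ is continuous. It is open, because by Lemma \ref{move} we can add to $I_2$ any small function of $I_1$ without changing $I_1$.

Let $p$ be the minimum point for some $s$ interior to $\mathcal I$, and let $\varphi$ give an analytic model at $p$. By Proposition \ref{cones}, for each $q\in\Z_2$ near $p$ a projective map sends the marked lines at $q$ onto those at $\varphi(q)$. The absence of symmetries implies that the induced numbering of the latter is unique, hence locally constant in $q$. Thus $I=I'\circ\varphi$ near $p$, with $I'$ analytic on $\Z_2'$.

The image by $I'$ of a small closed coordinate ball of $\Z_2'$ centered at $\varphi(p)$ is subanalytic. It is also the image by $I$ of a small neighborhood of $p$, so it coincides near $I(p)$ with $\{I_2\geq\theta_X(I_1)\}$. Near $s$ the function $\theta_X$ is therefore subanalytic, and so it is analytic outside a finite set.

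\vskip 0.1cm
\emph{The case $n=6$.} Now $\Z_2$ is a surface complementary to $\Delta$, so that $T\Z_2\simeq TM/\Delta$, and the marked lines define a $3$-web on $\Z_2$. Take as coordinates $(u,v)$ first integrals of the first two foliations, normalized so as to depend continuously on $X$. Write the third one as $dv=e^{h}du$, and let $\kappa=\pa_u\pa_vh$ be the Blaschke curvature. Along $\{v=0\}$ put
$$
I_1=\pa_v\kappa/\kappa,\qquad I_2=\pa_v^2\kappa/\kappa .
$$
Example 2 provides any web, and we choose one with $\kappa\neq0$ and $\pa_uI_1\neq0$. For $X\in\U$ the relation $I_2=\theta_X(I_1)$ defines $\theta_X$ on a fixed small interval $\mathcal I$, continuously in $X$. Adding $v^3\chi(u)$ to $h$ does not change $I_1$, and adds $6\chi'/\kappa$ to $I_2$. By Lemma \ref{move} the map $X\mapsto\theta_X$ is open.

Let $\varphi$ give an analytic model at a point of $\{v=0\}$ where $I_1$ is interior to $\mathcal I$. On $\Z_2$ and on $\Z_2'$ the distance is comparable to the square root of the Euclidean one, because these surfaces are complementary to the distributions and the step is two. So $\varphi|_{\Z_2}$ is bi-Lipschitz in the Euclidean sense, and differentiable almost everywhere. At a point of differentiability, its differential is the restriction to $\{x=0\}$ of any blow-up of $\varphi$. By Proposition \ref{cones} it maps the marked lines onto the marked lines.

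Give each surface the conformal structure for which its three line fields make equal angles. Then $\varphi|_{\Z_2}$ is a bi-Lipschitz homeomorphism that is conformal almost everywhere. By Weyl's lemma in isothermal coordinates it is a smooth diffeomorphism, which maps one web onto the other. This is an instance of the rigidity of webs (compare \cite{DJ}).

In analytic first integrals of the second web we have $\varphi(u,v)=(f(u),g(v))$, so that
$$
\kappa(u,v)=\widetilde\kappa(f(u),g(v))\,f'(u)\,g'(v),
$$
where $\widetilde\kappa$ is analytic. Along $\{v=0\}$, both $I_1$ and $I_2$ are therefore analytic functions of $f(u)$. The first one has a nonzero derivative, so $\theta_X$ is analytic on a subinterval.
\fin

\end{document}
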